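# How Thin Can a Learned Rotation Be? A Sharp Worst-Case Bound under Random Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

ThinQuant learns a quantization rotation on the span of $B$ selected activations in $\mathbb R^d$ and completes it at random. We determine how well rotations of this form can control the largest rotated coordinate, in the worst case relative to the Gaussian width $w$ of the calibration set. With Haar completion, $B\to\infty$ and $B\le d/4$, the optimal bound on its expectation is
$$(1+o(1))\sqrt{1+\frac{\log d}{\log B}}\;\frac{w}{\sqrt d}.$$
The lower bound holds for every selection rule, loss and solver, and it extends to ThinQuant with its Hadamard completion. The matching upper bound holds for every finite calibration set. It is an existence result in which the thin factor may depend on all the data. Its core is a dimension-free theorem: for fixed $t>1$ and large $B$, projecting out $B$ suitable activations leaves a Gaussian maximum that exceeds $(t+o(1))w$ with probability at most $B^{1-t^2}$. This exponent is optimal. We also show that ThinQuant's frequency ranking, run with enough probes, can miss the limit by a factor of order $\sqrt{\log B}$ on data of rank four.

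## 1 Introduction

The step size of a uniform quantizer is set by the largest coordinate it must represent. For a finite calibration set $\mathcal A\subset\mathbb R^d$, rotation learning therefore seeks $R\in\mathrm{SO}(d)$, with rows $r_k$, that minimizes
$$F(R)=\max_{x\in\mathcal A}\|Rx\|_\infty=\max_{k\le d}h(r_k),\qquad h(v)=\max_{x\in\mathcal A}|x^{\mathsf T}v|.$$

ThinQuant (Makni, Lucas and Mazumder, 2026) keeps $B\ll d$ activations, optimizes $R$ on their span, and completes $R$ at random. Its first theorem compares the full and reduced objectives under a Haar rotation. Its second shows that the thin optimization is exact on the selected set. Neither bounds $F$ at the rotation that is actually returned. We ask how far that value could be lowered by improving the selection rule, the loss and the solver without limit.

The natural scale is the Gaussian width $w=\mathbb E h(g)$, where $g\sim\mathcal N(0,I_d)$. One random row costs about $w/\sqrt d$. A Haar rotation pays for the worst of $d$ rows, which can cost a further factor of order $\sqrt{\log d}$. An unrestricted rotation can always achieve $O(w/\sqrt d)$, by a theorem of Zakharov (2023). We find the exact asymptotic tradeoff between these extremes. Our **contributions** are as follows.

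- **The limit of thin rotations.** For Haar completion and all budgets $B\le d/4$, we determine the optimal worst-case factor, including its leading constant (Theorem 1). It stays bounded exactly when $B\ge d^{\Omega(1)}$. It tends to $\sqrt3$ at $B=\sqrt d$, and it is never asymptotically below $\sqrt2$.

- **A sharp tail bound after projection.** For large $B$, removing $B$ directions gives any finite Gaussian maximum $h(g)$ a tail exponent at least that of $B$ independent coordinates (Theorem 2). This improves the exponent $(t-1)^2$, which concentration gives, to the optimal $t^2-1$.

- **The gap to frequency ranking.** With at least $4B\log(8B)$ probes, ThinQuant's selection rule can lose a factor of order $\sqrt{\log d}$ on data for which four activations would lose only a constant (Proposition 2).

## 2 Related work

**Rotation-based quantization.** QuaRot (Ashkboos et al., 2024) uses random rotations, while SpinQuant (Liu et al., 2025) and DartQuant (Shao et al., 2025) learn dense ones. Sao et al. (2026) map a selected subspace to an incoherent frame and control the remainder through its energy. For unrestricted rotations, Zakharov (2023) shows that every measurable subset of the sphere with density above an absolute constant $c_0<1$ contains an orthonormal basis. Markov's inequality then gives $\min_RF(R)=O(w/\sqrt d)$. That argument does not produce a thin rotation.

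**Maxima of Gaussian processes.** Ding, Eldan and Zhai (2015) improve the concentration exponent for a maximum of $N$ variables of variance at most one, when its mean has order $\sqrt{\log N}$. Chen (2026) studies the sharp exponent for such maxima. Theorem 2 assumes no relation between the mean and $N$, and instead removes a subspace. De, Nadimpalli, O'Donnell and Servedio (2024) and Nadimpalli (2026) approximate a Gaussian supremum to accuracy $\varepsilon w$ by a shifted subprocess, with optimal size $\exp(\Theta(\varepsilon^{-2}))$. Our problem requires the constant in such an exponent. Our use of hypercontractivity follows the principle that functions with small influences are sensitive to noise (Kahn, Kalai and Linial, 1988; Benjamini, Kalai and Schramm, 1999). We need a version conditional on a rare event, with the exact noise threshold.

## 3 Method

Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian vector with law $\gamma$, and $P_S,P_S^\perp$ are the projections onto a subspace $S$ and its complement. Calibration sets are finite and have $w>0$. We write $m_n=\mathbb E\max_{i\le n}|g_i|$, so $m_n\sim\sqrt{2\log n}$.

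### 3.1 The limit of thin rotations

A *thin design* of budget $B$ consists of a subspace $S$ spanned by at most $B$ activations and a linear isometry $V:S\to\mathbb R^d$. Its *Haar completion* is a uniformly random $R\in\mathrm{SO}(d)$ that agrees with $V$ on $S$. Define
$$\operatorname{Thin}_B(\mathcal A)=\min_{S,V}\ \mathbb E F(R).$$
The minimum allows every selection rule, loss and solver.

**Theorem 1 (Sharp limit of thin rotations).** *As $d\to\infty$, uniformly over $0\le B\le d/4$,*
$$\sup_{\mathcal A\subset\mathbb R^d}\frac{\sqrt d\,\operatorname{Thin}_B(\mathcal A)}{w(\mathcal A)}=(1+o(1))\,\kappa(d,B),\qquad \kappa(d,B)=\frac{\sqrt{2\log(d(B+1))}}{m_{B+1}}.$$
*If also $B\to\infty$, then $\kappa(d,B)\sim\sqrt{1+\log d/\log B}$.*

Thus the threshold budget for a worst-case factor $t>\sqrt2$ is $B=d^{1/(t^2-1)+o(1)}$.

### 3.2 A lower bound for every selection rule

The learned factor decides which subspace receives the unselected activations. The next lemma shows that this choice cannot help to first order. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

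**Lemma 1.** *Let $H\subset\mathbb R^d$ have dimension $n\ge d/2$. Let the columns of $O$ be a uniformly random orthonormal $\ell$-frame in $H$, with $1\le\ell=o(d)$. Then, uniformly in $H$,*
$$\mathbb E\|O\|_\infty\ge(1-o(1))\sqrt{2\log(d\ell)/d}.$$

*Proof.* Fix $\varepsilon\in(0,1/2)$ and put $p_k=P_He_k$. Since $\sum_k|p_k|^2=n$ and $|p_k|\le1$, at least $\varepsilon n$ indices satisfy $|p_k|^2\ge(1-\varepsilon)n/d\ge1/4$. For these indices put $u_k=p_k/|p_k|$. The identity $\sum_l(u_k^{\mathsf T}p_l)^2=1$ shows that each $u_k$ has $|u_k^{\mathsf T}u_l|>\varepsilon$ for at most $4/\varepsilon^2$ of them. We can therefore greedily keep at least $\varepsilon^3n/4$ indices with pairwise inner products at most $\varepsilon$.

Let $G$ have $\ell$ independent columns distributed as $P_Hg$. The Sudakov–Fernique comparison with independent $\mathcal N(0,1-\varepsilon)$ variables gives
$$\mathbb E\|G\|_\infty\ge(1-\varepsilon-o(1))\sqrt{n/d}\,\sqrt{2\log(d\ell)}.$$

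We finish with a standard polar decomposition argument. Write $G=OA$, where $A=(G^{\mathsf T}G)^{1/2}$ is independent of $O$. The matrix $A/\|A\|_{\rm op}$ is a convex combination of orthogonal matrices $Q$, and each $OQ$ has the law of $O$. Hence
$$\mathbb E\|G\|_\infty\le\mathbb E\|G\|_{\rm op}\,\mathbb E\|O\|_\infty\le(\sqrt n+\sqrt\ell)\,\mathbb E\|O\|_\infty.$$
Let $\varepsilon\to0$. ∎

*Proof of the lower bound in Theorem 1.* Put $\ell=\lceil(B+1)/\log d\rceil$ and let $\mathcal A$ consist of $B+\ell$ orthonormal vectors. Either $\ell=1$, or $B+1>\log d$ and $\ell\le B+1$. In both cases $w=m_{B+\ell}\sim m_{B+1}$.

Every design leaves $\ell$ activations orthogonal to $S$. The completion maps them to a uniform frame in $V(S)^\perp$. Lemma 1 gives
$$\mathbb EF(R)\ge(1-o(1))\sqrt{2\log(d(B+1))/d}.\tag{1}$$
Multiplying by $\sqrt d/w$ proves the claim. ∎

On this example an uncalibrated Haar rotation already attains (1). A dense rotation that sends the activations to columns of the discrete cosine transform has $F\le\sqrt{2/d}$.

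**Other completions.** ThinQuant uses a Hadamard completion. The obstruction persists for any completion that does not see the discarded data.

**Proposition 1.** *Let $B\le d/4$. Suppose that $R$ is a function of a set of at most $B$ selected activations and a random seed independent of the data.*

*(a) If the law of the selected indices depends only on the Gram matrix of the data, and the seed is drawn afresh after selection, then (1) holds for some orthonormal set of size $B+\ell$. This covers ThinQuant.*

*(b) If the selection depends arbitrarily on the data and the seed, then $\mathbb EF(R)\ge(1-o(1))\sqrt{2\log d/d}$ for some orthonormal set of size $2B+1$.*

*Proof.* Take the data to be a uniformly random orthonormal frame. It suffices to prove the bounds on average over this frame.

In (a), the selected indices are independent of the frame. Given the selected activations and $R$, the others form a uniform frame in $S^\perp$, so Lemma 1 applies to their images.

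In (b), fix $\varepsilon>0$, the seed and a candidate index set, and let $R$ be the corresponding output. Expose the remaining vectors one at a time. Each is uniform on the sphere of a subspace of dimension at least $d/2$. A $1$-Lipschitz function on such a sphere has variance $O(1/d)$. By Lemma 1 with $\ell=1$, the event $\|Rx\|_\infty\le(1-\varepsilon)\sqrt{2\log d/d}$ thus has conditional probability at most $\delta=o(1)$. The probability that it holds for all remaining vectors, for some index set, is at most $2^{2B+1}\delta^{B+1}=o(1)$. ∎

### 3.3 Attaining the limit

The harder direction says that no calibration set is asymptotically worse than an orthonormal one. It rests on a shifted form of the following theorem.

**Theorem 2 (Sharp tails after projection).** *For every $t>1$ and $\varepsilon>0$ there is $B_0$ with the following property. For $B\ge B_0$, every finite $\mathcal A$, in any dimension, contains at most $B$ activations whose span $S$ satisfies*
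$$\Pr\big[h(P_S^\perp g)>(t+\varepsilon)w\big]\le B^{1-t^2}.$$

The exponent is optimal: for $2B$ orthonormal vectors, every selection leaves probability at least $B^{1-(t+\varepsilon)^2-o(1)}$. Greedy pivoting (Lemma 2) followed by Gaussian concentration gives only the exponent $(t-1)^2$.

Appendix B proves Theorem 2. We condition a Gaussian vector on a rare event where $h$ is large, and consider the maximizing activation. After enough activations have been selected, its residual is spread over many directions. A precisely determined amount of noise then makes the conditional mean of this residual vanish. We can therefore transport the noisy vector back to an unconditioned Gaussian at negligible loss in the objective. This compares the rare value of $h$ with its mean.

**Constructing the thin factor.** Each row of $R$ has a learned part in $S$ and a random part in $S^\perp$. Bounding them separately would lose the constant. In Appendix C we choose the learned parts from a small finite distribution on the strongest directions, and from a truncated Gaussian on the rest of $S$. We then round them to an exact isometry.

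## 4 An example for frequency ranking

ThinQuant's Algorithm 1 draws $M$ Gaussian probes and keeps the $B$ activations that win most often. A direction with many close neighbors splits its wins among them and can be missed entirely.

**Proposition 2.** *Let $1\le B\le d/4$ and $M\ge4B\log(8B)$. There is a set $\mathcal A$ of rank at most four with $w\le2$ and $\operatorname{Thin}_4(\mathcal A)\le2/\sqrt d$, on which frequency ranking, followed by any $V$ and Haar completion, has*
$$\mathbb EF(R)\ge(\tfrac14-o(1))\sqrt{2\log d/d}.$$

*Proof.* In one plane take $B$ unit vectors at angles $\pi j/B$. In an orthogonal plane take $N=4M^2$ vectors of length $1/2$ at angles $\pi j/N$. Then $w\le\frac32\sqrt{\pi/2}<2$. An isometry on the whole span whose $d$ rows have equal length gives $F\le2/\sqrt d$.

The first family wins a probe with probability at least
$$\Pr\big[|g_1|>\tfrac12(g_3^2+g_4^2)^{1/2}\big]=1-5^{-1/2}>\tfrac12.$$
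By symmetry, the count $e$ of each of its members satisfies
$$\Pr[e\le1]\le2\,\mathbb E2^{-e}\le2\exp(-M/4B)\le1/(4B).$$
The probability that a member of the second family wins twice is at most $M^2/N=1/4$. So with probability at least $1/2$, exactly the first family is selected. On this event, apply Lemma 1 to one vector of the second family. ∎

The default $M=8192$ meets the hypothesis for all $B\le256$.

## 5 Conclusions and Limitations

For large budgets $B\le d/4$, a thin design with Haar completion can reduce the worst-case factor over $w/\sqrt d$ to $\sqrt{1+\log d/\log B}$, and asymptotically no further. Frequency ranking can remain at order $\sqrt{\log d}$.

**Limitations.** Theorem 1 is asymptotic and gives no numerical guarantee at current model widths. It measures the calibration objective against Gaussian width, and does not address perplexity or optimality on each instance. The upper bound chooses $V$ using the whole calibration set, and we make no runtime claim. Whether the same constant is attainable when $V$ sees only the selected activations remains open.

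## Appendix A. Tools

We use the following published facts. See Vershynin (2018) for background.

- **(G1) Concentration.** If $f$ is $\sigma$-Lipschitz, then $\operatorname{Var}f(g)\le\sigma^2$ and $\log\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le\lambda^2\sigma^2/2$.
- **(G2) Sudakov.** A finite set of Gaussian width at most $a$ contains an $\varepsilon$-net of size at most $\exp(Ca^2/\varepsilon^2)$.
- **(G3) Nelson (1973).** Let $\mathsf N\phi(v)=\mathbb E\phi(\sqrt s\,v+\sqrt{1-s}\,g)$. If $p>1$ and $q-1=(p-1)/s$, then $\|\mathsf N\phi\|_{L^q(\gamma)}\le\|\phi\|_{L^p(\gamma)}$.
- **(G4) Talagrand (1996).** If $Y$ has relative entropy at most $a$ with respect to $\gamma$, it can be coupled with $g$ so that $\mathbb E|Y-g|^2\le2a$.
- **(G5) Rudelson (1999).** Suppose $Y\in\mathbb R^d$, $|Y|^2\le a$ and $\|\mathbb EYY^{\mathsf T}\|_{\rm op}\le2$. The empirical second moment of $n\ge a\log d$ independent copies has expected operator-norm error $O(\sqrt{a\log d/n})$.

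**Tail means.** For $D\ge1$, the conditional value-at-risk (Rockafellar and Uryasev, 2002) of an integrable variable $\xi$ is
$$T_D(\xi)=\max\{\mathbb E\rho\xi:0\le\rho\le D,\ \mathbb E\rho=1\}=\inf_t\{t+D\,\mathbb E(\xi-t)_+\}.$$
It is monotone and sublinear. We always use the maximizer that equals $D$ above the upper $1/D$ quantile, vanishes below it, and is constant on ties. This quantile is at most $T_D(\xi)$, so
$$\rho=D\ \text{ on }\{\xi>T_D(\xi)\},\qquad\text{and hence}\qquad\Pr[\xi>T_D(\xi)]\le1/D.\tag{2}$$
For $\xi\ge0$, this also gives $\mathbb E[\xi\,\mathbf 1\{\xi>T_D(\xi)\}]\le T_D(\xi)/D$. Thus nonnegative variables, however dependent, satisfy
$$\mathbb E\max_{k\le n}\xi_k\le(1+n/D)\max_kT_D(\xi_k).\tag{3}$$
For $\sigma$-Lipschitz $f$, Jensen's inequality and (G1) give
$$T_D(f(g))\le\mathbb Ef(g)+\sigma\sqrt{2\log D}.\tag{4}$$

**Convex order.** Write $X\le_{\rm cx}X'$ if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$. The infimum formula then gives $T_D(\phi(X))\le T_D(\phi(X'))$. Centered Gaussians with ordered covariances are ordered in this sense. If $\theta$ is uniform on the unit sphere of an $n$-dimensional subspace $H$, symmetry and Jensen's inequality give
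$$a\theta\le_{\rm cx}\lambda P_Hg\quad\text{whenever }0\le a\le\lambda\,\mathbb E|P_Hg|.\tag{5}$$
Here $\mathbb E|P_Hg|\ge\max(\sqrt{n-1},\sqrt{n/2})$.

**Two selection steps.** The first is greedy pivoting. The second is a variant of adaptive column selection (Deshpande et al., 2006).

**Lemma 2.** *For every integer $b\ge0$, some $S$ spanned by at most $b$ activations has $\max_{x\in\mathcal A}|P_S^\perp x|\le w/m_{b+1}$.*

*Proof.* Choose $x_1,\dots,x_{b+1}$ successively, each farthest from the span of its predecessors. Let $S$ be spanned by the first $b$, and put $\sigma=|P_S^\perp x_{b+1}|$. Given the earlier variables, $x_j^{\mathsf T}g$ is Gaussian with variance at least $\sigma^2$. Hence $\Pr[\max_j|x_j^{\mathsf T}g|\le t]\le\Pr[\sigma|g_1|\le t]^{b+1}$. Integrating the tails gives $w\ge\sigma m_{b+1}$. ∎

**Lemma 3.** *Let $X$ take finitely many values, with $|X|\le\sigma$, and let $b\ge1$ be an integer. Any subspace can be enlarged by at most $b$ values of $X$ to a subspace $S$ with*
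$$\|P_S^\perp\,\mathbb E[XX^{\mathsf T}]\,P_S^\perp\|_F^2\le\sigma^4/b.$$

*Proof.* For the current $S$, put $u=P_S^\perp X$ and $\Sigma=\mathbb Euu^{\mathsf T}$. Since $\mathbb E\,u^{\mathsf T}\Sigma u=\|\Sigma\|_F^2$, failure of the bound gives a value with $u^{\mathsf T}\Sigma u/|u|^2>\sigma^2/b$. Adding that value lowers $\operatorname{tr}\Sigma$ by $u^{\mathsf T}\Sigma u/|u|^2$. The trace starts at no more than $\sigma^2$, so this happens fewer than $b$ times. ∎

## Appendix B. Proof of Theorem 2

Fix $s\in(0,1)$ and $\alpha>s/(1-s)$. In this appendix, $o(1)$ refers to $D\to\infty$ and is uniform in the dimension and the data.

### B.1 Noise sensitivity on a rare event

**Lemma 4.** *Let $Z$ have density $\rho\le D$ with respect to $\gamma$. Put $Y=\sqrt s\,Z+\sqrt{1-s}\,g$, with $g$ independent of $Z$. Let $W=W(Z)$ take values in a finite subset of the unit ball of Gaussian width at most $\sqrt{\log D}$. If $\|\mathbb EWW^{\mathsf T}\|_F^2\le D^{-\alpha}$, then*
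$$\mathbb E\big|\mathbb E[W\mid Y]\big|^2=o(1).$$

*Proof.* We first reduce to polynomially many values. Fix $\varepsilon>0$ and $\alpha'\in(s/(1-s),\alpha)$. By (G2), round $W$ within distance $\varepsilon$ to a variable $W_1$ in the unit ball with at most $D^{C/\varepsilon^2}$ values.

Let $\Pi$ project onto the eigenspaces of $\mathbb EW_1W_1^{\mathsf T}$ with eigenvalue above $D^{-\alpha'}$. Its rank is at most $D^{\alpha'}$, so
$$\mathbb E|\Pi W|^2\le\|\Pi\|_F\,\|\mathbb EWW^{\mathsf T}\|_F\le D^{(\alpha'-\alpha)/2}.$$
Put $W'=(I-\Pi)W_1$ and let $\mathcal X$ be its set of values. For large $D$,
$$\mathbb E|W-W'|\le2\varepsilon,\qquad\mathbb EW'W'^{\mathsf T}\preceq D^{-\alpha'}I,\qquad|\mathcal X|\le D^{C/\varepsilon^2}.$$
Since $|W|\le1$ and $\varepsilon$ is arbitrary, it suffices to show that $\mathbb E|\mathbb E[W'\mid Y]|=o(1)$.

We next construct a Markov operator to which hypercontractivity can be applied repeatedly. Put $\bar\rho=(1+\rho)/2$ and define the probability measures $\mu=\bar\rho\gamma$ and $\nu=(\mathsf N\bar\rho)\gamma$. Then $\mu\le D\gamma$ and $\gamma\le2\nu$. The adjoint of $\mathsf N:L^2(\nu)\to L^2(\mu)$ is
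$$\mathsf N^*\phi=\mathsf N(\bar\rho\phi)/\mathsf N\bar\rho.$$
It is a conditional expectation, so it is a contraction from $L^p(\mu)$ to $L^p(\nu)$. The operator $\mathsf K=\mathsf N\mathsf N^*$ is self-adjoint and positive semidefinite on $L^2(\mu)$. For $q-1=(p-1)/s$, (G3) gives
$$\|\mathsf K\phi\|_{L^q(\mu)}\le D^{1/q}\|\mathsf N^*\phi\|_{L^p(\gamma)}\le2D^{1/q}\|\phi\|_{L^p(\mu)}.\tag{6}$$

Since $\alpha'>s/(1-s)$, we can fix $p_0\ge2$ so large that
$$c:=\frac{\alpha'}{p_0}-\frac{s}{(1-s)(p_0-1)}>0.$$
Put $p_j=1+(p_0-1)s^{-j}$, so that $\sum_{j\ge1}1/p_j\le s/((1-s)(p_0-1))$.

Let $\Phi=\frac{\rho}{1+\rho}W'$. For $x\in\mathcal X$, we have $|x^{\mathsf T}\Phi|\le1$ and $\int(x^{\mathsf T}\Phi)^2d\mu\le D^{-\alpha'}$. Hence $\|x^{\mathsf T}\Phi\|_{L^{p_0}(\mu)}\le D^{-\alpha'/p_0}$. Applying (6) $k$ times gives
$$\|\mathsf K^k(x^{\mathsf T}\Phi)\|_{L^{p_k}(\mu)}\le2^kD^{-c}.$$

Fix $k\ge1$, independent of $D$, with $C/(\varepsilon^2p_k)\le c/2$. Every value of $\Phi$ is an element of $\mathcal X$ multiplied by a scalar in $[0,1]$. With $\mathsf K$ acting coordinatewise, it follows that
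$$\langle\Phi,\mathsf K^k\Phi\rangle_\mu\le\int\max_{x\in\mathcal X}|\mathsf K^k(x^{\mathsf T}\Phi)|\,d\mu\le|\mathcal X|^{1/p_k}\,2^kD^{-c}\le2^kD^{-c/2}.$$
Since $\|\Phi\|_{L^2(\mu)}\le1$, Hölder's inequality for the spectral measure of $\mathsf K$ gives
$$\langle\Phi,\mathsf K\Phi\rangle_\mu\le\langle\Phi,\mathsf K^k\Phi\rangle_\mu^{1/k}=o(1).$$
Finally, $\rho W'=2\bar\rho\Phi$, and therefore
$$\mathbb E\big|\mathbb E[W'\mid Y]\big|=\int|\mathsf N(\rho W')|\,d\gamma=2\int|\mathsf N^*\Phi|\,d\nu\le2\langle\Phi,\mathsf K\Phi\rangle_\mu^{1/2}=o(1).\qquad∎$$

### B.2 Selecting the subspace

Let $f(v)=\max_i(c_i+x_i^{\mathsf T}v)$ be a finite maximum of affine functions. For $y\in S$, define
$$\psi_{S,D}(y)=T_D\big(f(\sqrt s\,(y+P_S^\perp g))\big),\qquad J(S,D)=\mathbb E\psi_{S,D}(P_Sg).$$
Equivalently, $J(S,D)$ is the maximum of $\mathbb Ef(\sqrt sZ)$ over all $Z$ that have density at most $D$ with respect to $\gamma$ and for which $P_SZ$ is standard Gaussian on $S$. In particular, enlarging $S$ cannot increase $J$.

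**Proposition 3.** *Fix $C\ge1$. Suppose that $|x_i|\le\sigma:=C/\sqrt{\log D}$ for all $i$, and that $\mathbb E\max_i|x_i^{\mathsf T}g|\le1$. Then some $S$ spanned by at most $D^\alpha$ of the $x_i$ satisfies*
$$J(S,D)\le\mathbb Ef(g)+o(1).$$

*Proof.* Fix an integer $L$ with $\alpha-3/L>s/(1-s)$. Put $b=\lfloor D^\alpha/L\rfloor$ and $D_j=D^{j/L}$. Let $i(v)$ be the first index attaining $f(\sqrt s\,v)$.

We construct $S_0\subset\dots\subset S_L$, starting from $S_0=\{0\}$. Given $S_j$, write $\psi_j=\psi_{S_j,D_j}$ and $J_j=J(S_j,D_j)$. Let $\rho_j$ be the maximizing density, chosen on each fiber as in Appendix A. Apply Lemma 3 to $x_{i(v)}$ under $\rho_j\gamma$ to obtain $S_{j+1}$. In total we add at most $D^\alpha$ vectors.

Convexity gives $J_0=\mathbb Ef(\sqrt s\,g)\le\mathbb Ef(g)$. Since $L$ is fixed, it suffices to prove
$$J_{j+1}\le\max\{J_j,\mathbb Ef(g)\}+o(1).\tag{7}$$

Let $Z\sim\rho_{j+1}\gamma$ and $P=P_{S_{j+1}}$. Define
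$$G=\{f(\sqrt sZ)>\psi_j(P_{S_j}Z)\},\qquad W=\mathbf 1_G\,P^\perp x_{i(Z)}.$$
On $G$, property (2) gives $\rho_j=D_j$, and hence $\rho_{j+1}\le D^{1/L}\rho_j$. The Frobenius norm is monotone on positive semidefinite matrices, so for large $D$,
$$\|\mathbb EWW^{\mathsf T}\|_F^2\le D^{2/L}\sigma^4/b\le\sigma^4D^{-(\alpha-3/L)}.$$
The values of $W/\sigma$ have width at most $1/\sigma\le\sqrt{\log D}$. With $Y=\sqrt sZ+\sqrt{1-s}\,g$, Lemma 4 with exponent $\alpha-3/L$ gives
$$\|\mathbb E[W\mid Y]\|_{L^2}=o(\sigma).\tag{8}$$

The vector $PY$ is standard Gaussian on $S_{j+1}$, and $Y$ has density at most $D$. Thus, given $PY$, the vector $P^\perp Y$ also has density at most $D$, and so has relative entropy at most $\log D$. Applying (G4) on each fiber yields a standard Gaussian $\tilde g$ with
$$P\tilde g=PY,\qquad\mathbb E|Y-\tilde g|^2\le2\log D.$$
We take $\tilde g$ conditionally independent of $Z$ given $Y$. Since $\mathbb E[Y\mid Z]=\sqrt sZ$ and $Y-\tilde g\in S_{j+1}^\perp$,
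$$\begin{aligned}
\mathbb E[\mathbf 1_Gf(\sqrt sZ)]
&=\mathbb E[\mathbf 1_G(c_{i(Z)}+x_{i(Z)}^{\mathsf T}\tilde g)]+\mathbb E[W^{\mathsf T}(Y-\tilde g)]\\
&\le\mathbb E[\mathbf 1_Gf(\tilde g)]+\|\mathbb E[W\mid Y]\|_{L^2}\sqrt{2\log D}\\
&\le\Pr[G]\,\mathbb Ef(g)+\sigma+o(1).
\end{aligned}$$
The last line uses (8) and the variance bound in (G1).

For the complementary event, $\psi_j$ is $\sigma$-Lipschitz and $P_{S_j}Z$ is standard Gaussian on $S_j$. Hence
$$\mathbb E[\mathbf 1_{G^c}f(\sqrt sZ)]\le\mathbb E[\mathbf 1_{G^c}\psi_j(P_{S_j}Z)]\le\Pr[G^c]\,J_j+\sigma.$$
Adding the two bounds proves (7). ∎

*Proof of Theorem 2.* Normalize $w=1$ and put $D=B^{t^2-1}$. Choose $s$ and $\alpha$ with
$$(t+\varepsilon)^{-2}<s<t^{-2},\qquad\frac{s}{1-s}<\alpha<\frac1{t^2-1}.$$
Lemma 2 with $b=\lfloor B/2\rfloor$ gives a subspace $S_0$ whose residuals have norm $O(1/\sqrt{\log D})$. Apply Proposition 3 to $h$ on $S_0^\perp$. For large $B$, this adds at most $D^\alpha\le B/2$ activations. Let $S$ be the span of both selections.

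The function $\psi$ in this application is even and convex, so its value at zero is at most its mean. Thus
$$T_D(h(P_S^\perp g))\le(1+o(1))/\sqrt s<t+\varepsilon,$$
and (2) completes the proof. ∎

## Appendix C. Proof of the upper bound in Theorem 1

Normalize $w=1$ and put $D=d\log d$. For $y\in S$, let
$$\Psi_S(y)=T_D\big(h(y+P_S^\perp g)\big).$$
This function is even and convex, hence nondecreasing along rays from zero. It also satisfies $|\Psi_S(y)-\Psi_S(y')|\le h(y-y')$.

**Lemma 5.** *Let $\phi:\mathbb R^r\to\mathbb R$ be convex and Lipschitz. There is a random vector $u$ with at most $r^2+1$ values such that $\mathbb Euu^{\mathsf T}=I$ and every value satisfies*
$$|u|^2=r,\qquad\phi\big(\sqrt{2/\pi}\,u\big)\le\mathbb E\phi(g).$$

*Proof.* Let $\mathcal U$ be the compact set of vectors satisfying the two displayed conditions. In any orthonormal basis, condition on the coordinate signs of $g$ and apply Jensen's inequality. This shows that $\mathcal U$ contains a sign vector in that basis.

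Suppose $I\notin\operatorname{conv}\{uu^{\mathsf T}:u\in\mathcal U\}$. Separation gives a symmetric $Q$ with $u^{\mathsf T}Qu<\operatorname{tr}Q$ on $\mathcal U$. A sign vector in an eigenbasis of $Q$ contradicts this. Carathéodory's theorem bounds the number of values. ∎

**Lemma 6.** *Suppose that a random vector $Y\in S$ always satisfies $|Y|^2\le d/\log^9d$ and $\Psi_S(Y)\le\tau$, and that $\|\mathbb EYY^{\mathsf T}-P_S\|_{\rm op}\le\log^{-4}d$. Then some isometry $V$ on $S$ has a Haar completion with*
$$\sqrt d\,\mathbb EF(R)\le(1+o(1))\tau+o(1).$$

*Proof.* We construct $y_1,\dots,y_d\in S$ with $\frac1d\sum_ky_ky_k^{\mathsf T}=P_S$, and set $Vx=d^{-1/2}(y_k^{\mathsf T}x)_k$. If $S=\{0\}$, take all $y_k=0$. Otherwise, taking traces shows that $r=\dim S\le2d/\log^9d$.

Put $n'=\lceil d/\log d\rceil$, $n=d-n'$ and $\delta=\log^{-3}d$. By (G5), there are values $Y_1,\dots,Y_n$ whose empirical second moment $\widehat\Sigma$ is within $\delta$ of $P_S$ in operator norm. For $k\le n$, set $y_k=\lambda_0Y_k$, where $\lambda_0^2=d/(n(1+\delta))$. The missing second moment is
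$$\Delta=P_S-\widehat\Sigma/(1+\delta),\qquad0\preceq\Delta\preceq2\delta P_S.$$

Since $n'\ge r$, the Schur–Horn theorem gives unit vectors $\theta_1,\dots,\theta_{n'}\in S$ with $\sum_k\theta_k\theta_k^{\mathsf T}=(n'/r)P_S$. Apply a common Haar orthogonal map of $S$ to them, and set
$$y_{n+k}=\sqrt{dr/n'}\,\Delta^{1/2}\theta_k.$$
These vectors supply exactly $\Delta$. By (5) and Gaussian comparison, $y_{n+k}\le_{\rm cx}2g/\log d$. Lemma 2 with $b=0$ shows that $h$ is $\sqrt{\pi/2}$-Lipschitz. Thus (3) and (4) give $\mathbb E\max_{k\le n'}h(y_{n+k})=O(\log^{-1/2}d)$. Fix a realization meeting this bound.

Under Haar completion, $\sqrt d\,r_k=y_k+z_k$, where $z_k$ is uniform on a sphere in $S^\perp$ of radius at most $\sqrt d$. Let
$$\lambda=\max\big\{\lambda_0,\sqrt{d/(d-r-1)}\big\}=1+o(1).$$
By (5), $T_D(h(\sqrt d\,r_k))\le\lambda\Psi_S(y_k/\lambda)$. For $k\le n$ this is at most $\lambda\tau$. For $k>n$ it is at most $\lambda\Psi_S(0)+o(1)\le\lambda\tau+o(1)$. Now apply (3). ∎

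*Proof of the upper bound.* To prove uniformity, it suffices to consider sequences $(d,B,\mathcal A)$ along which $\log(B+1)/\log d\to\beta\in[0,1]$.

**Subpolynomial budgets.** Suppose $\beta=0$. Take $S$ from Lemma 2 with $b=B$, and take $Y=u$ from Lemma 5 with $\phi=h|_S$. Then $h(u)\le\sqrt{\pi/2}$, and (4) gives
$$\Psi_S(u)\le\sqrt{\pi/2}+1+\frac{\sqrt{2\log D}}{m_{B+1}}=(1+o(1))\,\kappa(d,B),$$
because the last summand tends to infinity. Lemma 6 finishes this case.

**Polynomial budgets.** Suppose $\beta>0$, so that $\kappa(d,B)\to\sqrt{1+1/\beta}$. Fix $\varepsilon>0$ and $0<s<\beta/(1+\beta)$. Choose $\alpha>s/(1-s)$ and $\eta>0$ with $\alpha+3\eta<\beta$.

Lemma 2 with $b=\lfloor d^\eta\rfloor$ gives $S_0$ whose residuals have norm at most $\sigma=C/\sqrt{\log D}$, where $C=C(\eta)\ge1$. Apply Lemma 5 on $S_0$ to
$$\phi(y)=\mathbb Eh(y+P_{S_0}^\perp g).$$
This function is even and convex, and its Gaussian mean is $1$. Since $s<1/2<2/\pi$, every value of the resulting $u$ satisfies $\phi(\sqrt s\,u)\le1$.

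For each value of $u$, apply Proposition 3 on $S_0^\perp$ to $f_u(v)=h(\sqrt s\,u+v)$. Its slopes are $\pm P_{S_0}^\perp x$ for $x\in\mathcal A$, and its Gaussian mean is $\phi(\sqrt s\,u)\le1$. Let $S_1$ be the sum of the resulting subspaces, and put $S=S_0\oplus S_1$. For large $d$, the number of activations spanning $S$ is at most
$$d^\eta+(d^{2\eta}+1)D^\alpha\le d^{\alpha+3\eta}\le B.$$

Since $f_u(\sqrt s\,v)=\sqrt s\,h(u+v)$ and enlarging the subspace cannot increase $J$, every value of $u$ satisfies
$$\mathbb E_g\Psi_S(u+P_{S_1}g)\le s^{-1/2}+o(1).$$
Put $Y'=u+P_{S_1}g$, with $g$ independent of $u$. Then $\mathbb EY'Y'^{\mathsf T}=P_S$. Define
$$\mathcal G=\big\{\Psi_S(Y')\le s^{-1/2}+\varepsilon,\ \ |Y'|^2\le d/\log^9d\big\}.$$
The map $v\mapsto\Psi_S(u+v)$ is $\sigma$-Lipschitz on $S_1$. Also, $\mathbb E[|Y'|^2\mid u]=\dim S\le d^{\alpha+3\eta}$, with $\alpha+3\eta<1$. By (G1) and Markov's inequality, there is a fixed $c>0$ such that $\Pr[\mathcal G^c\mid u]\le d^{-c}$ for every $u$ and all large $d$.

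For each unit vector $\theta\in S$, Cauchy–Schwarz now gives
$$\mathbb E[(\theta^{\mathsf T}Y')^2\mathbf 1_{\mathcal G^c}]\le2d^{-c}\,\mathbb E(\theta^{\mathsf T}u)^2+2\sqrt3\,d^{-c/2}\le6d^{-c/2}.$$
Since $\Psi_S$ is smallest at zero, $Y=\mathbf 1_{\mathcal G}Y'$ satisfies Lemma 6 with $\tau=s^{-1/2}+\varepsilon$. Therefore
$$\limsup\sqrt d\,\operatorname{Thin}_B(\mathcal A)\le s^{-1/2}+\varepsilon.$$
Letting $\varepsilon\downarrow0$ and $s\uparrow\beta/(1+\beta)$ gives $\sqrt{1+1/\beta}$, which proves Theorem 1. ∎
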